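# Bottleneck Monge Paths with Every Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edge costs of a complete directed acyclic graph on $n$ vertices have the strict bottleneck Monge property, dynamic programming finds the bottleneck costs of the best paths with $1,2,\ldots,K$ edges in $O(Kn)$ time. The same bound holds for sums under the sum Monge property. We ask whether these $K\ge 2$ values require so much work. For sums we show that they do. For strict bottleneck Monge costs the right bound, up to lower-order factors, is $\Phi=n+\min\{K^2,n\sqrt K\}$. Every algorithm, even a randomized one, must inspect $\Omega(\Phi)$ entries of the cost array. A deterministic algorithm takes $O(\Phi\lg^2 n)$ time for polynomially bounded integer costs, and a Las Vegas algorithm takes $\Phi\, n^{o(1)}$ expected time for real costs. In particular, the exponent for computing the optima for all edge counts is exactly $3/2$. We apply the algorithms to paragraph formation and path partitioning.

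## 1 Introduction

In a $k$-edge shortest-path problem we are given the complete directed acyclic graph $G$ on vertices $1,\ldots,n$, with a cost $c[i,j]$ for every $i<j$. Any entry of the array $C=\{c[i,j]\}$ can be inspected in constant time. The *bottleneck cost* of a path is its largest edge cost. Let $\mathrm{opt}(k)$ be the least bottleneck cost of a path from $1$ to $n$ with exactly $k$ edges.

Three Monge properties concern us. Each compares the pair $(c[i,j],c[i',j'])$ with the pair $(c[i,j'],c[i',j])$, for all $i<i'<j<j'$. The array is *sum Monge* if the first pair never has the larger sum, and *bottleneck Monge* if it never has the larger maximum. It is *strict bottleneck Monge* if the first pair is never lexicographically larger, after both pairs are sorted in nonincreasing order. Call $C$ *increasing* if $c[i,j]$ strictly increases whenever the interval $[i,j]$ is enlarged. Increasing arrays are strict bottleneck Monge.

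Bein, Brucker, Larmore, and Park [4] treat the sum and strict bottleneck cases in one algebraic framework. Their $O(Kn)$ algorithm, based on matrix searching [1], yields the optima for all $k\le K$. We call this list the *$K$-profile*. They also give an $O(n^{3/2}\lg^2n)$ bottleneck algorithm for a single $k$.

The problem for a single $k$ has been studied extensively. For sums, a line of work that includes Aggarwal, Schieber, and Tokuyama [2] has led to the $O(n\lg n)$ algorithm of Chi and Lian [6]. For bottlenecks, Frederickson and Zhou [8] obtain $O(n)$ time when $c[i,j]$ is the total weight of an interval. Nicol's method [13] takes $O(k^2\lg^2n)$ time and extends to all increasing arrays (see Ahrens [3]). Tatti [16] considers all prefixes and all $k\le K$ for monotone costs, in $O(Kn\lg K)$ time. Each of these methods needs at least quadratic time to produce the full profile. We know of no published subquadratic bound for it, even for increasing arrays, and of no superlinear lower bound on the number of entries it requires.

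In this paper we determine the cost of the profile. Throughout, $2\le K<n$ and
$$\Phi(n,K)=n+\min\{K^2,\;n\sqrt K\}.$$
The three properties behave differently:

| Cost array and objective | Entries needed | Time sufficient |
|---|---|---|
| strict bottleneck Monge, integers of magnitude $n^{O(1)}$ | $\Omega(\Phi)$ | $O(\Phi\lg^2 n)$ |
| strict bottleneck Monge, reals | $\Omega(\Phi)$ | $\Phi\, n^{o(1)}$ expected |
| sum Monge | $\Omega(Kn)$ | $O(Kn)$ [1, 4] |
| bottleneck Monge, $K\ge3$ | $\Omega(n^2)$ | $O(Kn^2)$, trivially |

Thus the first $\sqrt n$ strict bottleneck optima cost little more than one of them, and all $n-1$ cost $n^{3/2+o(1)}$. The analogy between sums and strict bottlenecks in [4] does not extend to the complexity of the profile. A logarithmic or subpolynomial gap remains in the first two rows. For the underlying threshold problem we obtain a bound that is tight up to a constant factor.

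Section 2 reduces the problem to following two greedy paths. Section 3 follows them quickly for many thresholds and settles the integer case, and Section 4 treats real costs. Section 5 proves the matching lower bound by a construction with Fibonacci fractions. Section 6 deals with the other two Monge properties, and Section 7 gives applications.

## 2 Greedy Paths under a Threshold

In Sections 2–4 the array $C$ is strict bottleneck Monge. Let $G_T$ consist of the edges of cost at most $T$. We repeatedly use the following *uncrossing rule*: if $i\le i'<j\le j'$ and $G_T$ contains $(i,j')$ and $(i',j)$, then it contains $(i,j)$ and $(i',j')$.

A vertex is *live* at $T$ if it lies on a path from $1$ to $n$ in $G_T$. An edge of $G_T$ is live if both of its ends are. Let $w(v)$ be the least $T$ at which $v$ is live. We consider only thresholds $T\ge T_0:=w(1)$, since below $T_0$ there is no path.

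The first two lemmas are essentially Theorem 3.3 and Lemma 4.2 of [4]. We include proofs.

**Lemma 2.1.** *In $O(n)$ time we can compute all $w(v)$, and for every $i<n$ a vertex $\sigma(i)$ such that the edge $(i,\sigma(i))$ is live whenever $i$ is.*

*Proof.* Let $d[j]$ be the bottleneck distance from $1$ to $j$, with $d[1]=-\infty$. For $i<j$ let $A[i,j]$ be the pair $(d[i],c[i,j])$ in nonincreasing order. Then $d[j]$ is the first component of the lexicographic minimum of column $j$.

Write $\oplus$ for the merging of sorted tuples, which preserves strict lexicographic inequalities. For $i<i'<j<j'$ the strict bottleneck Monge property gives
$$A[i,j]\oplus A[i',j']\preceq A[i,j']\oplus A[i',j].$$
Hence $A[i',j]\prec A[i,j]$ implies $A[i',j']\prec A[i,j']$. Larmore and Schieber [11] find the column minima of a triangular array with this property in $O(n)$ time, even if row $i$ is available only after the minimum of column $i$ is known.

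Reversing the graph gives the bottleneck distances $d'[i]$ to $n$, together with the second vertex $\sigma(i)$ of an optimal path from $i$ to $n$. Finally, $w(v)=\max\{d[v],d'[v]\}$. ∎

Let $k^-(T)$ and $k^+(T)$ be the smallest and largest numbers of edges on a path from $1$ to $n$ in $G_T$. A *threshold query* asks for these two numbers. The next proof is the path exchange of [2].

**Lemma 2.2.** *$G_T$ has a $k$-edge path from $1$ to $n$ if and only if $k^-(T)\le k\le k^+(T)$.*

*Proof.* Let $p_0,\ldots,p_a$ and $q_0,\ldots,q_b$ be paths from $1$ to $n$ in $G_T$ with $a<k<b$, and put $r=k-a$. Take the least $t\ge1$ with $q_{t+r}\le p_t$; then $t\le a$. We have $p_{t-1}\le q_{t+r-1}<q_{t+r}\le p_t$, so uncrossing supplies the edge $(q_{t+r-1},p_t)$. The path $q_0,\ldots,q_{t+r-1},p_t,\ldots,p_a$ has $k$ edges. ∎

Consequently
$$\mathrm{opt}(k)=\max\bigl\{\min\{T:k^-(T)\le k\},\ \min\{T:k^+(T)\ge k\}\bigr\}.\tag{1}$$
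Both conditions persist as $T$ grows. The first holds at $T=c[1,n]$ and the second at $T=\max_i c[i,i+1]$.

For a live vertex $i<n$, let $\mathrm{far}_T(i)$ and $\mathrm{near}_T(i)$ be its last and first live out-neighbors in $G_T$. Iterating either map from vertex $1$ gives a *greedy path*.

**Lemma 2.3.** *Every live vertex between $\mathrm{near}_T(i)$ and $\mathrm{far}_T(i)$ is an out-neighbor of $i$ in $G_T$. Both maps are nondecreasing in $i$. The greedy path of $\mathrm{far}_T$ has $k^-(T)$ edges, and that of $\mathrm{near}_T$ has $k^+(T)$ edges.*

*Proof.* A live vertex $j$ in the stated range has an incoming edge $(h,j)$ in $G_T$. Uncross it with $(i,\mathrm{far}_T(i))$ if $h\ge i$, and with $(i,\mathrm{near}_T(i))$ otherwise. In both cases we obtain $(i,j)$.

If either map reversed the order of two vertices, uncrossing the two edges would contradict the definition of that map. By induction, the $t$-th vertex of the far path is therefore never before the $t$-th vertex of another path, and that of the near path is never after it. ∎

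We extend both maps to all positive integers. For $x<n$, let $\mathrm{far}_T(x)$ be the largest head of a live edge with tail at most $x$. Let $\mathrm{near}_T(x)$ be the smallest head of a live edge with tail at least $x$, or $n+1$ if there is none. For $x\ge n$ both maps equal $x+1$.

We write $g_T$ for either map. It is nondecreasing in $x$, and $g_T(x)>x$. As $T$ grows, $\mathrm{far}_T$ can only increase and $\mathrm{near}_T$ can only decrease. At a vertex that is not live, $\mathrm{far}_T$ takes its value at the preceding live vertex, and $\mathrm{near}_T$ takes its value at the following one.

## 3 An Algorithm for Integer Costs

The threshold subroutine of [4] takes $O(n)$ time per query. We show that $q$ queries together need only $O(n\sqrt q)$ entries.

Our data structures are built by sweeping $T$ upward and retaining every version. A linked structure with nodes of bounded size and bounded in-degree can be made persistent in this way with constant amortized overhead per update step and constant overhead per read step [7]. We find the version for $T$ by binary search, and reach the record of a vertex through a fixed binary tree. The procedures in the next two lemmas use $T$ only in comparisons $\xi\le T$, where $\xi$ is an edge cost.

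**Lemma 3.1.** *After $O(n\lg n)$ preprocessing time, any value $g_T(x)$ can be computed in $O(\lg n)$ time.*

*Proof.* A tree of minima of $w$ finds the live vertices next to $x$, so it suffices to compute $g_T(i)$ for a live $i<n$. Call a live vertex $u>i$ *early* if $u\le\mathrm{far}_T(i)$, in the far case, or $u<\mathrm{near}_T(i)$, in the near case. By Lemma 2.3 these conditions are equivalent, respectively, to
$$\bigl(u\le\sigma(i)\ \text{ or }\ c[i,u]\le T\bigr)\qquad\text{and}\qquad\bigl(u<\sigma(i)\ \text{ and }\ c[i,u]>T\bigr).$$
Thus one *probe* of $c[i,u]$ decides whether $u$ is early. It is enough to find the last early vertex, if there is one.

We use a deterministic form of the skip list [15]. For $0\le e\le\lceil\lg n\rceil$, cut the vertices into consecutive intervals of length $2^e$. Let $S_e$ contain the vertex of least $w$ in each interval, with ties broken by index. Let $S_e$ be empty for larger $e$. Then $S_{e+1}\subseteq S_e$. Keep the live members of $S_e$ in a sorted linked list $S_e(T)$, with links between the copies of a vertex on adjacent levels. The sweep makes $O(n)$ insertions.

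If a member of $S_e(T)$ below the top level is not in $S_{e+1}$, then the representative of its sibling interval is live and is in $S_{e+1}$. Hence:

(∗) *Among any three consecutive members of $S_e(T)$, one belongs to $S_{e+1}(T)$.*

The search first ascends. For $e=0,1,\ldots$ it probes the first member of $S_e(T)$ after $i$, and it stops when that member is missing or not early. If it stops at level $0$, there is no early vertex. Otherwise it descends from the last early vertex found, advancing on each level as long as the next member is early.

When the descent enters level $e$, the next member of $S_{e+1}(T)$ is missing or not early. By (∗), each level therefore takes constant time and at most four probes, one in the ascent and three in the descent. ∎

A greedy path may have many short edges. Like Frederickson and Zhou [8], we skip over them a block at a time, but our shortcuts must serve all thresholds. Given $1\le B\le n$, choose boundaries $1=b_0<b_1<\cdots<b_m=n$ at most $B$ apart, with $m=O(n/B)$. The *blocks* are the intervals $[b_{t-1},b_t)$.

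**Lemma 3.2.** *After preprocessing that inspects $O(nB)$ entries and takes $O(nB\lg n)$ time, the following can be done in $O(\lg n)$ time: given $T$ and a live $i<n$, find the first iterate of $g_T$ from $i$ beyond the block of $i$, and the number of steps to it. This uses at most two searches of Lemma 3.1 and inspects no other entries.*

*Proof.* In the near case, let a live vertex point to its first live out-neighbor within its block, if there is one. In the far case, let it point to its last live out-neighbor within its block, provided that this exists and is not the last live vertex of the block. By Lemma 2.3 every pointer agrees with $g_T$. From a live vertex without a pointer, at most two steps of $g_T$ leave the block.

The pointer of $i$ can change only at the $O(B)$ thresholds $w(j)$ and $\max\{w(i),w(j),c[i,j]\}$, with $j$ in its block. Sorting these thresholds gives all $O(nB)$ pointer changes.

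The pointers form a forest. Store the Euler tour of each tree, as a parenthesis sequence, in a balanced binary tree with subtree sums (compare [9]). A pointer change takes $O(\lg n)$ time. The root and depth of a vertex can be read in $O(\lg n)$ time without altering the structure. A query jumps to the root and then makes at most two searches. ∎

**Theorem 3.3.** *Let $C$ be strict bottleneck Monge and let $q\le n^2$ be given. Any $q$ threshold queries, chosen adaptively, can be answered in $O(n\sqrt q\lg n)$ total time while inspecting $O(n\sqrt q)$ distinct entries.*

*Proof.* Take $B=\lceil\sqrt q\rceil$ and follow both greedy paths block by block. This gives the time bound, and it remains to count the distinct entries probed. Call $u-i$ the *span* of the probe $c[i,u]$.

Fix a level $e$ and one greedy path. Let $i_1<\cdots<i_R$ be the vertices whose searches make a probe on level $e$, and put $i_r=n$ for $r>R$. We claim that these probes from $i_r$ go no further than $i_{r+4}$.

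The claim is trivial if $r+4>R$. Otherwise, since the probes never pass the first member of $S_e(T)$ after $g_T(i_r)$, it suffices to find a member in the interval $(g_T(i_r),i_{r+4}]$. For $e=0$, take $g_T(i_{r+1})$. For $e>0$, the searches from $i_{r+1},i_{r+2},i_{r+3}$ each found an early member of $S_{e-1}(T)$. These three vertices are distinct and lie in the interval, so (∗) applies.

The level-$e$ probes of one greedy path thus have total span at most $16n$. Put $D=\sqrt{q2^e}$. Over all $2q$ paths, at most $32qn/D$ probes on level $e$ have span greater than $D$. The others touch at most $|S_e|D\le 3nD/2^e$ distinct entries. Level $e$ therefore accounts for $O(n\sqrt{q/2^e})$ entries, and these bounds sum to $O(n\sqrt q)$. ∎

**Theorem 3.4.** *For a strict bottleneck Monge array of integers of magnitude $n^{O(1)}$, the $K$-profile can be computed deterministically in time*
$$O\bigl(n\lg n+\min\{K^2\lg^2n,\ n\sqrt K\lg^{3/2}n\}\bigr).$$
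*In particular, the full profile takes $O(n^{3/2}\lg^{3/2}n)$ time and $O(n^{3/2}\lg^{1/2} n)$ distinct entries.*

*Proof.* Find the two minima in (1) by bisection. This makes $O(K\lg n)$ tests in all, and Theorem 3.3 gives the second term of the minimum and the bound on entries. For the first term, note that
$$k^-(T)\le k\iff \mathrm{far}_T^{\,k}(1)\ge n,\qquad k^+(T)\ge k\iff \mathrm{near}_T^{\,k}(1)\le n.\tag{2}$$
By Lemma 3.1, each test can therefore be made in $O(K\lg n)$ time. ∎

## 4 An Alternate Algorithm for Real Costs

Bisection is unavailable for real costs. Megiddo's parametric search [12], applied directly to a path of $m$ steps, may run a test for every step and so take time quadratic in $m$. The next lemma uses monotonicity to avoid this. Its counting of records in a random sequence is a familiar device; see Chan [5].

Let $X_0,\ldots,X_m$ be intervals of at most $N$ integers. For $T\in[T',T'']$ let $f_t^T:X_{t-1}\to X_t$ be nondecreasing in its argument and in $T$. Assume that a deterministic procedure evaluates it in time at most $\tau$, using $T$ only in comparisons $\xi\le T$. Write $f^T_{s,t}=f^T_t\circ\cdots\circ f^T_{s+1}$. Given $z_0\in X_0$ and $y_0\in X_m$, call $T$ *feasible* if $f^T_{0,m}(z_0)\ge y_0$.

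**Lemma 4.1.** *If $T'$ is infeasible and $T''$ is feasible, a Las Vegas algorithm finds the least feasible value $T^*$ in expected time $m\tau^2\,2^{O(\sqrt{\lambda\lg\lambda})}$, where $\lambda=\lg(4mN)$.*

*Proof.* Only finitely many numbers $\xi$ can occur. Let $\eta>0$ be smaller than every gap among these numbers, $T'$, and $T''$. We maintain an infeasible $\alpha$ and a feasible $\gamma$ from this set, and put $\beta=\gamma-\eta$. The *bracket* $[\alpha,\beta]$ contains $\theta=T^*-\eta$. The algorithm need not know $\eta$, since $\xi\le\beta$ means $\xi<\gamma$.

Testing a number $\xi\in(\alpha,\gamma)$ for feasibility takes $O(m\tau)$ time. It shrinks the bracket so that the comparison $\xi\le T$ has one outcome throughout. By doing this for each comparison in an evaluation, we can *pin* a value $f_t^T(x)$, that is, make it constant on the bracket, in $O(m\tau^2)$ time.

For $a\le a'$ and $z\in X_a$, define the *area* of $(a,a',z)$ as
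$$A=\sum_{t=a}^{a'}\bigl(f^\beta_{a,t}(z)-f^\alpha_{a,t}(z)\bigr).$$
We describe a procedure $\mathrm{Fix}(a,a',z)$ that shrinks the bracket until this area is zero. After $\mathrm{Fix}(0,m,z_0)$ the value $\beta$ is infeasible, and so $T^*=\gamma$. Put
$$h=\lceil\lg(m+1)\rceil,\qquad \delta=2^{-\lceil\sqrt{\lambda\lg\lambda}\rceil},\qquad\varepsilon=\delta/(2h),\qquad r=\lceil\varepsilon^{-1}\ln 4h\rceil .$$

*Stable points.* If $A=0$, the procedure returns. Otherwise renumber so that $a=0$. Compute the intervals
$$Y_t=[f^\alpha_{0,t}(z),\,f^\beta_{0,t}(z)],\qquad 0\le t\le a',$$
and keep them unchanged as the bracket shrinks. For $T$ in the bracket, $f_t^T$ maps $Y_{t-1}$ into $Y_t$. A *point* is a pair $p=(t,y)$ with $y\in Y_t$ and $y>\min Y_t$. There are exactly $A$ points.

For $0\le j\le h$ let $t_j=2^j\lfloor t/2^j\rfloor$ and
$$Z_j^T(p)=\{x\in Y_{t_j}: f^T_{t_j,t}(x)\ge y\}.$$
This set is a final segment of $Y_{t_j}$, and it grows with $T$. Call $p$ *$j$-stable* if $Z^\alpha_j(p)=Z^\beta_j(p)$. Two binary searches decide this in $O(m\tau\lambda)$ time. Stability persists as the bracket shrinks, and every point is $0$-stable. We have the following bound:

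(∗∗) *If $2^j$ divides $s$, $x\in Y_s$, and $s\le s'\le\min\{a',s+2^j-1\}$, then the area of $(s,s',x)$ is at most the number of points that are not $j$-stable.*

Indeed, this area counts the pairs $(t,y)$ with $s\le t\le s'$ and $f^\alpha_{s,t}(x)<y\le f^\beta_{s,t}(x)$. Each is a point $p$ with $t_j=s$ and $x\in Z_j^\beta(p)\setminus Z^\alpha_j(p)$.

*Stabilizing one point.* Suppose $p$ is $(j-1)$-stable but not $j$-stable. Then $s=t_j$ and $u=t_{j-1}$ satisfy $u=s+2^{j-1}$. Given $x\in Y_s$, call $\mathrm{Fix}(s,u-1,x)$ and pin the following step. Now $x'=f^T_{s,u}(x)$ is constant on the bracket. We have $x\in Z^T_j(p)$ exactly when $x'\in Z^T_{j-1}(p)$, so the membership of $x$ is constant too. A binary search over $Y_s$ thus makes $p$ $j$-stable with $O(\lambda)$ recursive calls and pins.

*The procedure.* Run phases $j=1,\ldots,h$. Let $P$ be the set of $(j-1)$-stable points at the start of phase $j$. Draw $r$ points independently and uniformly, and discard those outside $P$. Take the rest in the order drawn, and stabilize each one that is not yet $j$-stable. After phase $h$, call $\mathrm{Fix}(0,a',z)$ recursively.

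Before any recursive call, compute its area. If this exceeds $\delta A$, abandon the attempt and begin the present call again with the current bracket. The procedure is correct whenever it returns.

*Analysis.* For $p\in P$ let $I(p)$ be the interval of thresholds $T$ with $Z_j^T(p)=Z_j^\theta(p)$. Then $p$ is $j$-stable exactly when $\alpha,\beta\in I(p)$. Order $P$ in two ways: by inclusion of $I(p)\cap(-\infty,\theta]$, and by inclusion of $I(p)\cap[\theta,\infty)$. Put smaller sets first and break ties in a fixed way. If $\alpha\in I(p)$, the same holds for all later points in the first order, and likewise for $\beta$ and the second order. This has two consequences.

First, the $i$-th retained sample needs stabilizing only if it strictly precedes all earlier ones in one of the orders. This has probability at most $2/i$. A phase therefore makes $O(\lg r)=O(\lambda)$ stabilizations in expectation, and an attempt makes $O(\lambda^3)$ recursive calls in expectation.

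Second, suppose $|P|>\varepsilon A$. The sample misses the first $\lfloor\varepsilon A\rfloor+1$ points of a given order with probability at most $(1-\varepsilon)^r\le1/(4h)$. With probability at least $1-1/(2h)$, then, the phase leaves at most $2\varepsilon A$ points of $P$ that are not $j$-stable. This conclusion is trivial if $|P|\le\varepsilon A$.

So with probability at least $1/2$, each phase $j$ ends with at most $2j\varepsilon A\le\delta A$ points that are not $j$-stable. In that event (∗∗) shows that no recursive call has area above $\delta A$, and the attempt is not abandoned.

Let $E_d$ be the largest expected time of a call with area less than $\delta^{-d}$. Then $E_0=O(m\tau)$ and
$$E_d\le O(\lambda^3)\,E_{d-1}+O(m\tau^2\lambda^4/\delta).$$
Every area is below $2^\lambda$, so $d=O(\sqrt{\lambda/\lg\lambda})$ suffices. The bound follows. ∎

**Theorem 4.2.** *For a real strict bottleneck Monge array, a Las Vegas algorithm that only compares costs computes the $K$-profile in expected time*
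$$O(n\lg n)+\min\{K^2,n\sqrt K\}\cdot 2^{O(\sqrt{\lg n\lg\lg n})}.$$

*Proof.* For each of the $2K$ minima in (1), we first test $T_0$ and, if the condition fails there, apply Lemma 4.1. To obtain the term $K^2$, use (2), taking $k$ copies of $g_T$ as the maps and $X_t=[1,n+t]$. In the near case, reverse the order of each $X_t$.

To obtain the term $n\sqrt K$, take $B=\lceil\sqrt K\rceil$ and use one map per block. Let $X_t$ consist of the pairs $(s,x)$ with $0\le s<b_t$ and $b_t\le x\le n+1$. The intended meaning is that the greedy path first reaches or passes $b_t$ after $s$ steps, at vertex $x$. Put $(s,x)\ge(s',x')$ if $s<s'$, or if $s=s'$ and $x\ge x'$. This identifies $X_t$ with an interval of $O(n^2)$ integers.

For $(s,x)\in X_{t-1}$ put $y=\min\{x,g_T(b_{t-1})\}$, let $u\ge0$ be least with $g_T^u(y)\ge b_t$, and define
$$f_t^T(s,x)=(s+u,\ g_T^u(y)).$$
Lemmas 3.1 and 3.2 evaluate this map in $O(\lg n)$ time. On the actual greedy path $y=x$, because $x$ is $1$ or is the image of a vertex before $b_{t-1}$. The composition therefore sends $(0,1)$ to $(k^-(T),n)$ or $(k^+(T),n)$, which we compare with $(k,n)$.

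To check monotonicity, let $g\ge g'$ be two of the maps $g_T$, and let $(s,x)\ge(s',x')$, with corresponding vertices $y$ and $y'$. If $s=s'$, then $y\ge y'$. If $s<s'$, then
$$g^{s'-s}(y)\ge g(b_{t-1})\ge g'(b_{t-1})\ge y'.$$
From step $s'$ onward the first walk is thus never behind the second, and the outputs are in the same order as the inputs. Hence $f_t^T$ is nondecreasing in its argument and in $g_T$. In the near case we again reverse the orders.

Preprocessing takes $O(n\sqrt K\lg n)$ time, and each of the $2K$ searches has $m=O(n/\sqrt K)$ maps. ∎

## 5 A Lower Bound for Strict Bottleneck Monge Arrays

All our lower bounds use Nisan's block-sensitivity argument [14]. They concern the worst-case expected number of distinct entries inspected by an algorithm that errs with probability at most $1/3$.

**Lemma 5.1.** *Suppose that an input $C$ has $R$ variants, each a legal input whose answer differs from that of $C$, and that no entry is altered in two variants. Then any algorithm inspects at least $R/3$ entries of $C$ in expectation.*

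*Proof.* Run the algorithm on $C$ and on a variant with the same random choices. The outputs differ with probability at least $1/3$, and they can differ only if an altered entry is inspected. Sum over the variants. ∎

We want the greedy paths for different thresholds to use different edges in the middle of the graph. We also want a gain of one vertex on any of these edges to save a whole edge by the end. It is convenient to design this behavior with periodic maps, which we first show how to turn into arrays.

Let $\ell_0,\ldots,\ell_r$ be positive integers with $\ell_0=\ell_r=1$. For $1\le j\le r$ and integers $0\le T<Q$, let the *stage* $\varphi_j^T:\mathbb Z\to\mathbb Z$ be nondecreasing in its argument and in $T$. Assume that
$$\varphi_j^T(x+\ell_{j-1})=\varphi_j^T(x)+\ell_j,\qquad 0\le\varphi_j^T(0)<D_j,\tag{3}$$
where $D_j$ is a multiple of $\ell_j$. Put $D_0=0$.

*Segment* $j$ consists of vertices $(j,y)$ with $0\le y<D_j+\ell_j$. For $0\le x<\ell_j$, its vertex $(j,D_j+x)$ is called *exit $x$*. Number all vertices $1,\ldots,n'$ in lexicographic order, and define
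$$\begin{aligned}
\rho_T(j-1,\,D_{j-1}+x)&=(j,\ \varphi_j^T(x)) &&(0\le x<\ell_{j-1}),\\
\rho_T(j,y)&=\bigl(j,\ \max\{y+\ell_j,\ \varphi_j^T(\ell_{j-1}-1)\}\bigr)&&(0\le y<D_j).
\end{aligned}\tag{4}$$
To pad the graph to any size $n\ge n'$, set $\rho_T(u)=n$ whenever $u\ge n'$ or (4) gives vertex $n'$.

Let $t(u,v)$ be the least $T$ with $\rho_T(u)\ge v$, or $Q$ if there is none. The cost array is
$$c[u,v]=n\,t(u,v)+(v-u).$$

**Lemma 5.2.** *This array is increasing. With $\kappa=\sum_{j=1}^r(1+D_j/\ell_j)$, it satisfies*
$$k^-(nT+n-1)=\kappa-\varphi_r^T\circ\cdots\circ\varphi_1^T(0)\le\kappa\qquad(0\le T<Q).$$

*Proof.* By (3), the values in (4) lie in segment $j$. The maximum in (4) ensures that $\rho_T(u)$ is nondecreasing in $u$. It is also nondecreasing in $T$. Hence $t(u,v)$ cannot decrease when $[u,v]$ is enlarged, and the array is increasing.

An edge $(u,v)$ costs at most $nT+n-1$ exactly when $v\le\rho_T(u)$. The least number of edges is therefore the number of iterations of $\rho_T$ that lead from $1$ to $n$.

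This walk enters segment $j$ at some $y\ge\varphi_j^T(0)$. Since $y+\ell_j\ge\varphi_j^T(\ell_{j-1}-1)$, it then advances by exactly $\ell_j$ per step. It reaches exit $y\bmod\ell_j$ after $D_j/\ell_j-\lfloor y/\ell_j\rfloor$ steps.

Let $z_j=\varphi_j^T\circ\cdots\circ\varphi_1^T(0)\ge0$. If $z_{j-1}=a\ell_{j-1}+x$ with $0\le x<\ell_{j-1}$, then $z_j=a\ell_j+\varphi_j^T(x)$. By induction, the walk reaches exit $z_j\bmod\ell_j$ of segment $j$ after
$$\sum_{i=1}^j(1+D_i/\ell_i)-\lfloor z_j/\ell_j\rfloor$$
steps. Take $j=r$. ∎

It remains to choose the stages. The difficulty is that both ends of the graph must stay aligned to within one vertex for all thresholds, while the total drift $\sum D_j$ stays small. Neighboring Fibonacci fractions achieve this. Let $F_0=0$, $F_1=1$, and $F_{i+2}=F_{i+1}+F_i$.

**Lemma 5.3.** *There is a constant $c_0\ge 1$ with the following property. Let $\ell=F_{2J+1}$ with $J\ge1$, let $m\ge1$, and let $n\ge c_0(\ell^2+m\ell)$. Then there are an array on $n$ vertices and $m\ell^2$ variants of it such that:*

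1. *all of them are increasing, with positive integer entries below $n(\ell^2+1)$;*
2. *no entry is altered in two variants;*
3. *in all of them, $k^-(nT+n-1)\le c_0(\ell^2+m)$ for $0\le T<\ell^2$;*
4. *each variant changes one of these $\ell^2$ values of $k^-$.*

*Proof.* Put $Q=\ell^2$ and $p=F_{2J}$. Sort the fractions $F_i/F_{i+1}$ for $0\le i\le 2J$. For $J=3$ this gives
$$\tfrac01<\tfrac12<\tfrac35<\tfrac8{13}<\tfrac58<\tfrac23<\tfrac11 .$$
In general the even indices rise to $p/\ell$, and the odd indices follow in reverse order. The identities
$$F_{i+1}F_{i+2}-F_iF_{i+3}=(-1)^i,\qquad F_{2J-1}F_{2J+1}-F_{2J}^2=1$$
show that consecutive fractions $a/b<a'/b'$ satisfy $a'b-ab'=1$.

To each consecutive pair assign the stage
$$\varphi^T(x)=\lfloor (b'x+T)/b\rfloor,$$
with periods $b$ and $b'$. Since $(b'Ta+T)/b=Ta'$,
$$\varphi^T(Ta)=Ta',\qquad\text{and}\qquad\varphi^T(x)<Ta'\ \text{ whenever } x<Ta.\tag{5}$$

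At the fraction $p/\ell$ insert $m+1$ further stages, all with both periods equal to $\ell$. With $e=\lfloor T/\ell\rfloor$, the first $m$ are the *middle stages* $x\mapsto x+e$. The last is $x\mapsto x+\nu e+\ell-1$, where $\nu=(-m)\bmod\ell$. Together they add $s\ell-1$, for an integer $s$ that depends on $T$.

Follow the value $0$ through the stages. By (5) it is $Tp$ on entering the middle, and it is $Tp+s\ell-1$ after the inserted stages. By (5) and periodicity, the remaining stages send this number to less than $T+s$. They would send $Tp+s\ell$ to exactly $T+s$.

We make one variant for each $i\in\{1,\ldots,m\}$ and each $T_1\in\{0,\ldots,Q-1\}$. Let
$$e_1=\lfloor T_1/\ell\rfloor,\qquad x_1=\bigl(T_1p+(i-1)e_1\bigr)\bmod\ell .$$
Increase the $i$-th middle stage by one at all $x\equiv x_1\pmod\ell$, for all $T$ with $\lfloor T/\ell\rfloor=e_1$. The stage remains periodic, and nondecreasing in both $x$ and $T$. For $T=T_1$ the value we followed gains one, so the final value changes. Lemma 5.2 now gives claims 1 and 4, provided that the sizes fit.

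For the sizes, use $D_j=2\ell$ for the middle stages and their variants, and $D_j=\ell^2$ for the last inserted stage. The stage from $a/b$ to $a'/b'$ admits $D_j\le Q/b+b'$. Since the denominators are Fibonacci numbers, $\sum 1/b=O(1)$ and $\sum b'=O(\ell)$. Hence $n'=O(\ell^2+m\ell)$ and $\kappa=O(\ell^2+m)$. This fixes $c_0$ and proves claim 3.

For claim 2, let the altered stage have index $j$, and put $y_1=x_1+e_1+1$. By (4), a value $\rho_T(u)$ can change only from $(j,y_1-1)$ to $(j,y_1)$. All altered entries therefore lie in column $(j,y_1)$. Their row is exit $x_1$ of segment $j-1$ or, only if $x_1=\ell-1$, a vertex of segment $j$. An altered entry thus determines $j$, $x_1$, and $e_1$. Since $p$ is invertible modulo $\ell$, it determines $T_1$ as well. ∎

**Theorem 5.4.** *For $2\le K<n$, computing the $K$-profile of a strict bottleneck Monge array requires $\Omega(\Phi(n,K))$ entries, even if all costs are integers between $0$ and $n^2$. For $1\le q\le n$, answering $q$ threshold queries requires $\Omega(n\sqrt q)$ entries, which matches Theorem 3.3.*

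*Proof.* First let $c[i,n]=0$ for all $i$, and let every other entry be $1$. For each $1<j<n$, form a variant by setting column $j$ to $0$. Arrays with constant columns are strict bottleneck Monge. Each variant changes $\mathrm{opt}(2)$ and $k^+(0)$, so both problems require $\Omega(n)$ entries. We may now assume that $K$ and $q$ are at least $8c_0$.

For the profile, take the largest $\ell=F_{2J+1}$ with $2c_0\ell^2\le K$. Then $\ell=\Theta(\sqrt K)$. Put
$$m=\bigl\lfloor\min\{K,n/\ell\}/(2c_0)\bigr\rfloor\ge1 .$$
Lemma 5.3 applies, and the values of $k^-$ in claim 3 are at most $K$. They are determined by the $K$-profile, since $k^-(T)$ is the least $k$ with $\mathrm{opt}(k)\le T$. Every variant therefore changes the profile. Lemma 5.1 gives the bound $m\ell^2/3=\Omega(\min\{K^2,n\sqrt K\})$.

For threshold queries, choose $\ell$ in the same way with $q$ in place of $K$, put $m=\lfloor n/(2c_0\ell)\rfloor$, and query the $\ell^2$ thresholds of Lemma 5.3. ∎

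## 6 Lower Bounds for the Other Monge Properties

We now show that the savings of Sections 3 and 4 depend both on the bottleneck objective and on strictness. Assume $n\ge4$.

**Theorem 6.1.** *For a sum Monge array and $2\le K<n$, computing the least total costs of paths from $1$ to $n$ with $1,\ldots,K$ edges requires $\Omega(Kn)$ entries.*

*Proof.* Let $s+1=\min\{\lfloor K/2\rfloor,\lfloor n/4\rfloor\}$ and $h=n-2s-2\ge n/2$. Name the vertices, in order,
$$l_0,\ldots,l_s,\ \mu_1,\ldots,\mu_h,\ r_s,\ldots,r_0 .$$
Give them the increasing coordinates $x(l_i)=i-2n$, $x(\mu_j)=j$, and $x(r_i)=2n-i$. Let $\omega(u,v)$ equal $i$ if $v\in\{l_i,r_i\}$, equal $s+1$ if both $u$ and $v$ are among the $\mu_j$, and equal $0$ otherwise. Put
$$c[u,v]=9n^3\,\omega(u,v)-x(u)x(v).$$

The array $\omega$ is a function of the column, plus the product of a nondecreasing function of the row and a nonincreasing function of the column. It is therefore sum Monge. The term $-x(u)x(v)$ gives every Monge inequality a slack of at least $1$.

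Consider paths with $2i+2$ edges, where $0\le i\le s$. In the $\omega$-total of a path, an interior vertex $l_t$ or $r_t$ contributes $t$, the first $\mu$-vertex contributes $0$, and each further one contributes $s+1$. The total is thus minimized exactly by the $h$ paths
$$l_0,\ldots,l_i,\ \mu_j,\ r_i,\ldots,r_0 .$$
The product terms of any path sum to at most $4n^3$ in absolute value, so all other paths cost more. These $h$ paths have equal cost, because $x(l_i)+x(r_i)=0$.

Lowering the single entry $c[l_i,\mu_j]$ by $1$ therefore changes the optimum for $2i+2\le K$ edges, and it preserves the Monge property. Apply Lemma 5.1 to these $(s+1)h$ variants. ∎

**Theorem 6.2.** *If the array is only known to be bottleneck Monge, computing $\mathrm{opt}(3)$ requires $\Omega(n^2)$ entries.*

*Proof.* Give cost $0$ to the edges $(1,a)$ with $1<a\le n/2$ and to the edges $(b,n)$ with $n/2<b<n$. Give cost $1$ to all others. For each such pair $a,b$, form a variant by setting $c[a,b]=0$. None of these arrays has $c[i,j']=c[i',j]=0$ with $i<i'<j<j'$, so all are bottleneck Monge. Each variant lowers $\mathrm{opt}(3)$ from $1$ to $0$. ∎

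## 7 Paragraph Formation and Path Partitioning

A typesetter who must fit a paragraph into a page may want to know how good it can be made with each possible number of lines. Consider the basic bottleneck version [4] of the problem of Hirschberg and Larmore [10]. There is no hyphenation, and the last line is treated like the others. Let $p[i,j]$ be the total length of words $i+1,\ldots,j$, counting one space after each. For ideal width $L$, the line formed by these words costs $(p[i,j]-1-L)^2$.

**Corollary 7.1.** *For a paragraph of $n$ words with this cost, the least possible maximum line cost with exactly $k$ lines can be found for all $k$ together in $n^{3/2+o(1)}$ expected time. If $L$ and the word lengths are polynomially bounded integers, $O(n^{3/2}\lg^{3/2}n)$ deterministic time suffices.*

*Proof.* Prefix sums give each cost in constant time. For $i<i'<j<j'$, both $p[i,j]$ and $p[i',j']$ lie strictly between $p[i',j]$ and $p[i,j']$. The cost is a strictly convex function of the length, so the array is strict bottleneck Monge. Apply Theorems 3.4 and 4.2. ∎

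The same reasoning covers min-max partitioning problems, such as balancing nonnegative loads along a path or covering sorted points on a line by $k$ equal intervals.

**Corollary 7.2.** *Suppose that the cost of an interval of an $n$-item sequence can be evaluated in constant time and never decreases when the interval is enlarged. Then the least maximum cost of a partition into $k$ intervals can be found for all $k$ together in $n^{3/2+o(1)}$ expected time. For polynomially bounded integer costs, $O(n^{3/2}\lg^{3/2}n)$ deterministic time suffices.*

*Proof.* Break ties between equal costs in favor of the shorter interval. For integers, do so by using $(n+1)c[i,j]+(j-i)$. The resulting array is increasing, and its optima determine the original ones. ∎

Theorem 5.4 shows that the exponent in Corollary 7.2 is best possible when costs are accessed only by evaluation. It gives no such bound for a particular formula, such as the line cost above, whose whole input consists of $O(n)$ numbers.
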